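# Sharp worst-case rates for FISTA-like schemes with summable inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested primal–dual FISTA-like scheme of Bonettini, Prato and Rebegoldi converges when the lengths of its inertial steps have a finite sum, and its proven rate is $O(1/N)$. We determine how far a given value of this sum can improve the worst-case rate. Let $\alpha$ be the steplength, $L$ the Lipschitz constant of the gradient and $R$ a bound on the initial distance from a solution, and suppose that the inertial steps have total length at most $BR$. We prove that the error after $N$ iterations, in the worst case over all dimensions, is at least $\phi(B)R^2/(\alpha N+1/L)$, where $\phi$ is explicit and $\phi(B)\sim e^{-2B^2}/(16B^2)$ as $B\to\infty$. This holds for every number of inner iterations, even if the inertial parameters are chosen with full knowledge of the problem. With exact proximal steps and $\alpha\le 1/L$, an implementable rule attains the bound up to a factor $1+o(1)$, uniformly for $B\le c\sqrt{\log N}$ with $c<1/\sqrt2$. The same rule has error $O(1/N^2)$ for $B=c\sqrt{\log N}$ with $c>1/\sqrt2$. For finite-valued regularizers, the nested scheme approaches these guarantees as its inner loop gets longer. We also construct one function on $\ell^2$ on which every run with summable inertia has error at least $N^{-1-o(1)}$.

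**Keywords** Primal–dual algorithms · Forward–backward algorithms · Inertial techniques · Lower complexity bounds · Convex optimization

## 1 Introduction

We are concerned with first-order methods for the problem

$$\min_{u\in\mathbb R^d} F(u)\equiv f(u)+g(Au),\tag{1}$$

where $f$ is convex with $L$-Lipschitz gradient, $g$ is convex and $A$ is a matrix. Inertial forward–backward (FB) methods take the form

$$\bar u_n=u_n+\gamma_n(u_n-u_{n-1}),\qquad u_{n+1}=\operatorname{prox}_{\alpha g\circ A}(\bar u_n-\alpha\nabla f(\bar u_n)).\tag{2}$$

The parameters of FISTA [3] give an $O(1/N^2)$ error after $N$ iterations, against $O(1/N)$ for $\gamma_n\equiv0$.

When the proximal operator in (2) has no closed form, it can be replaced by a fixed number of warm-started primal–dual steps. Chen and Loris [6] proved that this preserves convergence if $\gamma_n\equiv 0$. Bonettini, Prato and Rebegoldi [4] added inertia and proved convergence under the condition

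$$\sum_{n=0}^\infty\gamma_n\|u_n-u_{n-1}\|<\infty,\tag{3}$$

which is easily enforced while the algorithm runs. It resembles a condition of Lorenz and Pock [10] on the squared increments, and it is retained in the later variants [1, 2]. The ergodic rate obtained in [4, Theorem 3, Corollary 1] is $O(1/N)$, with a constant that *grows* with the sum in (3). Yet the experiments in [4] show acceleration in the first iterations. This raises the question of what a given value of the sum can achieve, if it is spent in the best way.

We answer this question in the worst-case sense. The answer is expressed by the function

$$\phi(B)=\begin{cases}\dfrac{(1-B)^2}{4},&0\le B\le\frac12,\\[2mm] \dfrac{e^{\,1-Bx_B}}{4x_B^2},&B\ge\frac12,\end{cases}\qquad x_B=B+\sqrt{B^2+2}.\tag{4}$$

Suppose that $u_0$ is within distance $R$ of a solution and that the sum in (3) is at most $BR$.

- For any number of inner iterations and any choice of the $\gamma_n$, the worst-case error is at least $\phi(B)R^2/(\alpha N+1/L)$. Half of this bound is already reached in dimension $O(1+B^4)$, independently of $N$ (Theorem 1).
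- For the exact iteration (2) with $\alpha\le1/L$, this bound is asymptotically attained, including its constant, when $B\le c\sqrt{\log N}$ and $c<1/\sqrt2$. For $B=c\sqrt{\log N}$ and $c>1/\sqrt2$, the order $1/N^2$ is attained (Theorems 3 and 4). If $g$ is finite-valued, the nested scheme approaches the same guarantees as the inner loop gets longer (Corollary 1).
- On one smooth convex function on $\ell^2$, every run satisfying (3) has error at least $N^{-1-o(1)}$ (Theorem 2).

Hence no bounded budget improves the order $1/N$ of [4] in the worst case. A budget can improve the constant by a factor of about $e^{2B^2}$, and the FISTA rate costs $(1+o(1))R\sqrt{\tfrac12\log N}$.

The classical lower bound for first-order methods [12, Theorem 2.1.7] has order $1/N^2$ and does not distinguish runs that satisfy (3). The recent lower bound of Ma and Zhang [11] concerns the heavy-ball method with parameters fixed in advance, whereas ours lets the parameters depend on the instance. The closest earlier results that we know of concern the length of trajectories. Gupta, Balakrishnan and Ramdas [8] showed that gradient descent on quadratics with condition number $\kappa$ has worst-case length of order $\min\{\sqrt d,\sqrt{\log\kappa}\}$, and Ryu [13] constructed a Nesterov flow of infinite length. In the opposite direction, the estimate $\sum n\|u_n-u_{n-1}\|^2<\infty$ of Chambolle and Dossal [5] shows that their variant of FISTA has length $O(\sqrt{\log N})$. These results describe particular trajectories. We are not aware of an earlier lower bound in terms of the sum (3), or of a sharp trade-off between this sum and the error.

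Several of our tools have precedents. Spreading the initial error over many scales is the idea behind the lower bound in [8]. Tracking the span of the gradients is classical [12], and smoothed maxima of linear functions serve as hard instances in [9]. In dimension one our instance is a one-sided version of the Huber function of [7]. The upper bound starts from the Lyapunov function of [3, 5] and from the analysis of the FB method in [14].

Section 2 fixes the setting. Section 3 contains the lower bounds and Section 4 the matching algorithm. Section 5 discusses the scope of the results.

## 2 Preliminaries

We write $F^*$ for the minimum value of (1), $g^*$ for the Fenchel conjugate of $g$ and $\Pi_K$ for the projection onto a closed convex set $K$. Logarithms are natural.

### 2.1 Problem setting

**Assumption 1** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The function $g:\mathbb R^{d'}\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and the range of $A\in\mathbb R^{d'\times d}$ meets the relative interior of its domain. Problem (1) has a solution $\hat u$.

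The scheme of [4] is the following.

> **Algorithm 1** (nested scheme [4]). Choose $u_{-1}=u_0$, $v_0^0$, $0<\alpha<1/L$, $0<\beta<1/\|A\|^2$ and $k_{\max}\ge1$. For $n=0,1,\dots$
>
> STEP 1. Choose $\gamma_n\ge0$ and set $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$.
>
> STEP 2. Compute $u_n^k=\bar u_n-\alpha\nabla f(\bar u_n)-\alpha A^Tv_n^k$ for $0\le k\le k_{\max}$, where $v_n^{k+1}=\operatorname{prox}_{\beta\alpha^{-1}g^*}(v_n^k+\beta\alpha^{-1}Au_n^k)$.
>
> STEP 3. Set $u_{n+1}=k_{\max}^{-1}\sum_{k=1}^{k_{\max}}u_n^k$ and $v_{n+1}^0=v_n^{k_{\max}}$.

In [4], condition (3) is enforced through a constant $C>0$, a summable sequence $\{\rho_n\}$ and the rule

$$\gamma_n=\min\Big\{\gamma_n^{F},\ \frac{C\rho_n}{\|u_n-u_{n-1}\|}\Big\}.\tag{5}$$

Here $\gamma_n^F=(t_n-1)/t_{n+1}$, with $t_0=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. Since $t_n+\frac12\le t_{n+1}\le t_n+1$, we have $\gamma_n^F\ge n/(n+4)$.

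We use the following known inequalities, where $\mathcal T(u)=\operatorname{prox}_{\alpha g\circ A}(u-\alpha\nabla f(u))$ and $\|v\|_A^2=\|v\|^2-\beta\|A^Tv\|^2$.

**Lemma 1** *Let Assumption 1 hold and $0<\alpha\le1/L$.*

(i) [3, Lemma 2.3] *For all $u,z$,*
$$F(\mathcal Tu)+\tfrac1{2\alpha}\|\mathcal Tu-z\|^2\le F(z)+\tfrac1{2\alpha}\|u-z\|^2.$$

(ii) [12, Theorem 2.1.5] *For all $u,z$,*
$$f(z)\ge f(u)+\langle\nabla f(u),z-u\rangle+\tfrac1{2L}\|\nabla f(z)-\nabla f(u)\|^2.$$
*In particular, $I-\alpha\nabla f$ is nonexpansive.*

(iii) [4, Lemma 7(ii)] *In Algorithm 1, for all $z\in\mathbb R^{d'}$ and $0\le k<k_{\max}$,*
$$\langle Au_n^{k+1},z-v_n^{k+1}\rangle+g^*(v_n^{k+1})-g^*(z)\le\tfrac{\alpha}{2\beta}\big(\|z-v_n^k\|_A^2-\|z-v_n^{k+1}\|_A^2\big).$$

### 2.2 The inertia budget

For any of the schemes considered here, we set

$$\Gamma_N=\sum_{n=0}^{N-1}\|\bar u_n-u_n\|,$$

so that (3) reads $\sup_N\Gamma_N<\infty$. Our lower bounds apply to the following class of sequences.

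**Definition 1** Given $\alpha\ge0$, an *extrapolated gradient sequence* for $f$ is a sequence such that, for all $n\ge0$,
$$u_{n+1}=\bar u_n-\alpha\nabla f(\bar u_n),\qquad \bar u_n-u_n\in\operatorname{span}\{\nabla f(\bar u_j):j<n\}.$$

If $g=0$, then $g^*$ is the indicator of $\{0\}$, and so $v_n^k=0$ for $k\ge1$. In this case both (2) and Algorithm 1 generate extrapolated gradient sequences, for all $A$, $\beta$, $k_{\max}$, $v_0^0$ and $\{\gamma_n\}$. The definition also allows extrapolation from any number of past iterates, with coefficients of any sign.

The number $x_B$ in (4) satisfies $x_B^2=2Bx_B+2$, $x_B\le2(1+B)$ and $Bx_B\le2B^2+1$. Moreover, $Bx_B-2B^2\to1$ as $B\to\infty$. Therefore

$$\phi(B)\ge\frac{e^{-2B^2}}{16(1+B)^2}\quad\text{for all }B\ge0,\qquad \phi(B)\sim\frac{e^{-2B^2}}{16B^2}\quad\text{as }B\to\infty.\tag{6}$$

## 3 Lower bounds

We associate a convex function with each decreasing speed profile $a(t)$. On this function, a gradient step advances a "clock" $t$ by at most $\alpha$, while an inertial step must pay a length $a(t)$ for each unit of clock time.

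### 3.1 A family of hard functions

Take nodes $0<\tau_1<\tau_2<\cdots$, finite in number or tending to infinity, and weights $\omega_i>0$ with $\sum_i\omega_i\tau_i^2<\infty$. Their *profile* is

$$a(t)=\Big(\sum_{i:\,\tau_i\ge t}\omega_i\Big)^{1/2},\qquad t>0.$$

Every nonnegative, nonincreasing, left-continuous step function with bounded support and $d\ge1$ distinct positive values is a profile with $d$ nodes.

Let $X$ be the space of vectors $u=(u^i)$ with inner product $\langle u,w\rangle=\sum_i\omega_iu^iw^i$. It is isometric to $\mathbb R^d$ or to $\ell^2$. Define

$$K=\{w\in X:0\le w^1\le w^2\le\dots\le1\},\qquad f_a(u)=\max_{w\in K}\Big\{\langle w,u\rangle-\frac{\|w\|^2}{2L}\Big\},\qquad u_0=(\tau_i).$$

The function $f_a$ is convex, its gradient $\nabla f_a(u)=\Pi_K(Lu)$ is $L$-Lipschitz, and $f_a\ge0=f_a(0)$. Exchanging sums and integrals gives

$$\|u_0\|^2=2\int_0^\infty t\,a(t)^2dt,\qquad \int_T^\infty a^2=\sum_{i:\,\tau_i\ge T}\omega_i(\tau_i-T).\tag{7}$$

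**Lemma 2** *Let $\{u_n\}$ be an extrapolated gradient sequence for $f_a$ starting at $u_0$, and set $h_n=\alpha n+1/L$. Suppose that $T\ge h_N$, $a(T)>0$ and $\Gamma_N\le\int_{h_N}^Ta$. Then*
$$f_a(u)\ge\int_T^\infty a^2\qquad\text{for all }u\in\operatorname{conv}\{u_0,\dots,u_N\}.$$

*Proof* For $0<s\le T$, let $I_s=\{i:\tau_i\ge s\}$, which is nonempty. Let $V_s$ be the subspace of vectors that are constant on $I_s$, and let

$$Z_s=\{u\in X:\ \text{there is }c\le s-1/L\text{ with }u^i=\tau_i-c\text{ for all }i\in I_s\}.$$

The set $Z_s$ is convex, and both $V_s$ and $Z_s$ increase with $s$. We need three facts.

(a) *If $u\in Z_s$, $e\in V_s$, $s\le s'\le T$ and $\|e\|\le a(s)(s'-s)$, then $u+e\in Z_{s'}$.* Indeed, the common value of $e$ on $I_s$ has modulus at most $\|e\|/a(s)$.

(b) *If $u\in Z_s$, then $\nabla f_a(u)$ equals $1$ on $I_s$.* Indeed, $Lu^i\ge1$ on $I_s$. Raising the coordinates in $I_s$ to $1$ maps $K$ into itself and does not increase the distance to $Lu$. The claim follows from the uniqueness of the projection.

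(c) *If $u\in Z_T$, then $f_a(u)\ge\int_T^\infty a^2$.* Indeed, taking for $w$ the indicator vector of $I_T$ gives $f_a(u)\ge\sum_{i\in I_T}\omega_i(\tau_i-T+\frac1{2L})$, and (7) applies.

By hypothesis, there are unique numbers $s_n\in[h_n,T]$ for $n\le N$, and $\bar s_n\in[s_n,T]$ for $n<N$, such that

$$\int_{h_n}^{s_n}a=\Gamma_n,\qquad\int_{h_n}^{\bar s_n}a=\Gamma_{n+1}.$$

Since $a$ is nonincreasing, we have

$$\|\bar u_n-u_n\|=\int_{s_n}^{\bar s_n}a\le a(s_n)(\bar s_n-s_n),\qquad \int_{h_n}^{s_{n+1}-\alpha}a\ \ge\int_{h_{n+1}}^{s_{n+1}}a=\int_{h_n}^{\bar s_n}a.$$

The second relation gives $\bar s_n+\alpha\le s_{n+1}$.

We show by induction that $u_n\in Z_{s_n}$ and that $\nabla f_a(\bar u_j)\in V_{s_n}$ for $j<n$. This is true for $n=0$, because $s_0=1/L$. If it is true for some $n<N$, then $\bar u_n-u_n\in V_{s_n}$, and (a) gives $\bar u_n\in Z_{\bar s_n}$. By (b), $\nabla f_a(\bar u_n)\in V_{\bar s_n}\subseteq V_{s_{n+1}}$ and $u_{n+1}\in Z_{\bar s_n+\alpha}\subseteq Z_{s_{n+1}}$.

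Thus $u_0,\dots,u_N$ lie in the convex set $Z_T$, and (c) concludes the proof. □

### 3.2 Worst-case bounds

**Theorem 1** *Let $L,R>0$, $\alpha,B\ge0$ and $N,d\ge1$. There are a convex function $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient, a minimizer $\hat u$ of $f$ and a point $u_0$ with $\|u_0-\hat u\|\le R$, for which the following holds. Every extrapolated gradient sequence from $u_0$ with $\Gamma_N\le BR$ satisfies*

$$f(u)-f(\hat u)\ge\Big(1-\frac{24B^4}{d}\Big)\frac{\phi(B)R^2}{\alpha N+1/L}\qquad\text{for all }u\in\operatorname{conv}\{u_0,\dots,u_N\}.$$

*For $B\le1/2$, the factor in parentheses can be omitted. In particular, the bound holds for the last and the ergodic iterates of Algorithm 1 with $g=0$, for every $k_{\max}$.*

*Proof* Suppose that $a$ is a profile with at most $d$ nodes and that $T\ge1$ satisfies

$$a(T)>0,\qquad 2\int_0^\infty t\,a(t)^2dt\le1,\qquad\int_1^Ta\ge B.\tag{8}$$

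Apply Lemma 2 to the profile $t\mapsto(R/h_N)\,a(t/h_N)$ at time $h_NT$, adding dummy variables if there are fewer than $d$ nodes. This gives the lower bound $(R^2/h_N)\int_T^\infty a^2$. It remains to choose $a$ and $T$.

If $B\le1/2$, set $b=(1-B)/2$, let $a=b$ on $(0,1/b]$ and $a=0$ afterwards, and take $T=1+B/b$. Then (8) holds and $\int_T^\infty a^2=b(1-b-B)=\phi(B)$.

If $B>1/2$, write $x=x_B$, $\ell=Bx-1>0$ and $P=2e^\ell$, so that $x^2=2(\ell+2)$. Define

$$a_*(t)=\frac{1}{x\min\{\max\{t,2\},P\}}\quad\text{for }0<t\le2P,\qquad a_*(t)=0\quad\text{for }t>2P.$$

Then

$$2\int_0^\infty t\,a_*^2\,dt=\frac2{x^2}\Big(\frac12+\ell+\frac32\Big)=1,\qquad\int_1^{3P/2}a_*=\frac1x\Big(\frac12+\ell+\frac12\Big)=B.$$

Obtain $a$ by rounding each positive value of $a_*$ down to one of the $d$ numbers $e^{j\ell/d}/(xP)$, $0\le j<d$. Then $a$ is a profile, $(1-\ell/d)a_*\le a\le a_*$, and $a=1/(xP)$ on $[P,2P]$.

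Set $\epsilon=2\ell Bx/d$. Since $\ell\le2B^2$ and $Bx\le2B^2+1\le6B^2$, we have $\epsilon\le24B^4/d$. We may assume $\epsilon<1$, as the claim is trivial otherwise. For $T=(3+\epsilon)P/2$ we obtain

$$\int_1^Ta\ge\Big(1-\frac\ell d\Big)B+\frac\epsilon{2x}=B,\qquad\int_T^\infty a^2=\frac{1-\epsilon}{2x^2P}=(1-\epsilon)\phi(B).\qquad\square$$

The function in Theorem 1 depends on $N$ and $B$. In infinite dimension, one function defeats all runs with summable inertia at all large times.

**Theorem 2** *For every $L>0$ there are a convex function $f$ on $\ell^2$, with $L$-Lipschitz gradient and a minimizer $\hat u$, and a point $u_0$, for which the following holds. Let $\{u_n\}$ be any extrapolated gradient sequence from $u_0$ with $\alpha>0$ and $\sup_N\Gamma_N<\infty$. For every $\delta>0$ and all sufficiently large $N$,*
$$f(u)-f(\hat u)\ge N^{-1-\delta}\qquad\text{for all }u\in\operatorname{conv}\{u_0,\dots,u_N\}.$$

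*Proof* Take $f=f_a$ with $\tau_i=2^i$ and $\omega_i=4^{-i}i^{-3/2}$. For large $N$, set $j=\lceil\log_2h_N\rceil$, $p=\lceil j^{4/5}\rceil$ and $T=2^{j+p}$. Since $a\ge\sqrt{\omega_i}$ on $(\tau_{i-1},\tau_i]$,

$$\int_{h_N}^Ta\ge\frac12\sum_{i=j+1}^{j+p}i^{-3/4}\ge\frac{p}{2(j+p)^{3/4}}\longrightarrow\infty\qquad\text{as }N\to\infty.$$

Hence Lemma 2 applies for all large $N$. By (7), its bound is at least $2^{j+p}\omega_{j+p+1}=2^{-j-p-2}(j+p+1)^{-3/2}=N^{-1-o(1)}$. □

**Remark 1** The experiments in [4] use (5) with $C=10\|u_1-u_0\|$ and $\rho_n=n^{-1.1}$, so that $\Gamma_N\le110\|u_1-u_0\|$. Take $T=h_N+110\alpha$ and the profile $a=R/(2T)$ on $(0,2T]$. Then $\|u_0\|=R$ and $\|u_1-u_0\|\le\alpha R/(2T)$, so Lemma 2 gives
$$f_a(u_N)\ge\frac{R^2}{4\alpha(N+110)+4/L}.$$
The exact worst case of the plain gradient method is $R^2/(4\alpha N+2/L)$ [7]. Thus this tuning does not improve even the leading worst-case constant, already in dimension one.

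**Remark 2** For $\alpha=0$, Definition 1 covers every method with $y_{n+1}\in y_0+\operatorname{span}\{\nabla f(y_j):j\le n\}$, by taking $\bar u_n=y_n$. The budget is then the length of the trajectory, and the function in Theorem 1 does not depend on $N$. By (6), any such method must travel $(1-o(1))R\sqrt{\tfrac12\log(1/\epsilon)}$ in the worst case to reach accuracy $\epsilon LR^2$, as $\epsilon\to0$, however many iterations it performs.

## 4 Algorithm and matching upper bounds

The lower bound suggests taking plain FB steps first, while the iterates move quickly, and spending the budget afterwards with strong damping.

> **Algorithm 2** (FB with an inertia budget). Choose $u_{-1}=u_0$, $0<\alpha\le1/L$, an integer $M\ge2$, $0<\eta\le1/12$ and a budget $BR$. Let $\theta_n=1+\eta(n-M)$. For $n=0,1,\dots$
>
> STEP 1. Set $\hat\gamma_n=0$ if $n\le M$, and $\hat\gamma_n=(\theta_{n-1}-1)/\theta_n$ if $n>M$. Set $e_n=\hat\gamma_n(u_n-u_{n-1})$.
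>
> STEP 2. If $\sum_{j=0}^n\|e_j\|\le BR$, set $\bar u_n=u_n+e_n$. Otherwise set $\bar u_n=u_n$.
>
> STEP 3. Set $u_{n+1}=\mathcal T(\bar u_n)$.

This is an instance of (2) with $\Gamma_N\le BR$ for all $N$. Once the test in STEP 2 fails, it fails at all later iterations.

### 4.1 Convergence analysis

In Lemmas 3 and 4 and in the proof of Theorem 3, we replace $F$ by $u\mapsto\alpha R^{-2}(F(\hat u+Ru)-F^*)$. We may thus assume

$$\alpha=L=R=1,\qquad \hat u=0,\qquad F^*=0,\qquad\|u_0\|\le1.$$

We write $\delta_n=F(u_n)$ and $\Delta_n=u_n-u_{n-1}$. The first lemma describes the plain steps, following the approach of [14].

**Lemma 3** *There is $\xi\in\partial F(u_M)$ such that $\|u_M\|^2+2M\delta_M+M(M-1)\|\xi\|^2\le1$.*

*Proof* For $1\le n\le M$, the optimality condition of the proximal step gives
$$\xi_n:=\nabla f(u_n)-\nabla f(u_{n-1})-\Delta_n\in\partial F(u_n).$$
Since $I-\nabla f$ is nonexpansive, $\|\xi_n\|\le\|\Delta_n\|$. Since $u_n=\operatorname{prox}_{g\circ A}(u_n+\xi_n-\nabla f(u_n))$ and the proximal operator is nonexpansive, $\|\Delta_{n+1}\|\le\|\xi_n\|$.

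Adding Lemma 1(ii) to the subgradient inequality for $g\circ A$ at $u_n$ yields, for $2\le n\le M$,

$$\delta_{n-1}-\delta_n\ge-\langle\xi_n,\Delta_n\rangle+\tfrac12\|\xi_n+\Delta_n\|^2=\tfrac12\big(\|\xi_n\|^2+\|\Delta_n\|^2\big)\ge\|\xi_M\|^2.$$

Hence $\delta_n\ge\delta_M+(M-n)\|\xi_M\|^2$ for $1\le n\le M$. On the other hand, summing Lemma 1(i) with $z=0$ gives $\|u_M\|^2+2\sum_{n=1}^M\delta_n\le1$. The claim follows with $\xi=\xi_M$. □

For the inertial phase we define, for $n\ge M$,

$$W_n=\delta_n+\tfrac12\|e_n\|^2,\qquad \mathcal E_n=\theta_n(\theta_n-1)\delta_n+\tfrac12\|u_n+\theta_ne_n\|^2+\tfrac32\theta_{n+1}^2W_n.$$

**Lemma 4** *Consider Algorithm 2 with an infinite budget. Then $W_M=\delta_M\le\frac1{2M}$ and $\mathcal E_M\le\frac12$. For $n>M$,*

$$\delta_n\le W_n\le W_{n-1},\qquad(1-\hat\gamma_n)\|\Delta_n\|^2\le2(W_{n-1}-W_n),\qquad\|e_n\|^2\le\theta_n(W_{n-1}-W_n),\tag{9}$$

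$$(1-6\eta)\,\theta_nW_{n-1}\le\mathcal E_{n-1}-\mathcal E_n.\tag{10}$$

*Moreover, for $n\ge M$,*

$$(\theta_{n+1}^2-1)W_n\le2\eta.\tag{11}$$

*Proof* We have $e_M=0$ and $\mathcal E_M\le\frac12\|u_M\|^2+2\delta_M$, so the first claims follow from Lemma 3.

Lemma 1(i) with $u=\bar u_{n-1}$ and $z=u_{n-1}$ gives $\delta_n+\frac12\|\Delta_n\|^2\le W_{n-1}$, that is,
$$W_{n-1}-W_n\ge\tfrac12(1-\hat\gamma_n^2)\|\Delta_n\|^2.$$
This implies (9), because $0\le\hat\gamma_n<1$, $(1+\hat\gamma_n)/2\ge\hat\gamma_n^2$ and $1-\hat\gamma_n=(1+\eta)/\theta_n$.

Next, apply Lemma 1(i) with $z=(1-1/\theta_{n-1})u_{n-1}$ and multiply by $\theta_{n-1}^2$. By the convexity of $F$ and the identity $(\theta_{n-1}-1)\Delta_n=\theta_ne_n$,

$$\theta_{n-1}^2\delta_n+\tfrac12\|u_n+\theta_ne_n\|^2\le\theta_{n-1}(\theta_{n-1}-1)\delta_{n-1}+\tfrac12\|u_{n-1}+\theta_{n-1}e_{n-1}\|^2.$$

Since $\theta_{n-1}^2-\theta_n(\theta_n-1)\ge(1-2\eta)\theta_n$, the sum of the first two terms of $\mathcal E$ decreases by at least $(1-2\eta)\theta_n\delta_n$. By (9) and $\theta_n\ge1$, the third term decreases by

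$$\tfrac32\theta_n^2(W_{n-1}-W_n)-\tfrac32\eta(2\theta_n+\eta)W_n\ \ge\ \tfrac12\theta_n\|e_n\|^2+\theta_n(W_{n-1}-W_n)-4\eta\theta_nW_n.$$

Adding the two estimates gives $\mathcal E_{n-1}-\mathcal E_n\ge\theta_nW_{n-1}-6\eta\theta_nW_n$, and (10) follows.

Finally, (10) and the monotonicity of $W$ give $W_n\sum_{j=M+1}^{n+1}\theta_j\le\mathcal E_M/(1-6\eta)\le1$. Since $\theta_j^2-\theta_{j-1}^2\le2\eta\theta_j$, we obtain (11). □

The next lemma solves the one-dimensional extremal problem that produces $\phi$. In its application, $s$ is the budget spent so far and $1/q(s)$ bounds from below the rate of decrease of $\log W$.

**Lemma 5** *Let $b,\lambda,r,S>0$, $0\le B\le S$ and $0\le\varepsilon\le\frac1{4(1+B)}$. Let $q$ be a positive step function on $(0,S]$. Suppose that $\lambda\le\min\{1,r+S\}$ and that, for all $s\in(0,S]$,*

$$b^2+2b\lambda+2\int_0^Sq+r^2\le1+\varepsilon,\tag{12}$$

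$$\lambda\exp\Big(-\int_0^s\frac1q\Big)\ge\lambda-s-\varepsilon,\tag{13}$$

$$\int_s^Sq\le\int_s^S(r+S-t)\,dt+\varepsilon r^2.\tag{14}$$

*Then $b\lambda\exp\big(-\int_0^S1/q\big)\le\phi(B)\exp\big(20(1+B)^3\varepsilon\big)$.*

*Proof* Set $\mu=\nu=2/(1-B)$ if $B\le1/2$, and $\mu=x_B^2$, $\nu=2x_B$ if $B>1/2$. In both cases $\nu\le2\sqrt\mu\le4(1+B)$, and direct substitution shows that

$$-2\log\nu-2+\frac{\nu^2}{2\mu}+\frac\mu2-\nu B=\log\phi(B).\tag{15}$$

The function $H(y)=1/y+\mu y-\nu$ is nonnegative on $(0,\infty)$ and is smallest at $y_*=\mu^{-1/2}$. We claim that

$$\int_0^SH(q(s))\,ds\ge\int_r^\lambda H(y)\,dy-(1+2\mu^{3/2})\varepsilon.\tag{16}$$

This is clear if $\lambda\le r$. Otherwise, let $c$ be the point of $[r,\lambda]$ closest to $y_*$. Since $\lambda\le r+S$, the intervals $J_1=(0,\lambda-c]$ and $J_2=(S-c+r,S]$ are disjoint subsets of $(0,S]$.

If $J_1$ is nonempty, then $c\ge y_*$. On $J_1$ put $p(s)=\lambda-s\ge y_*$. Since $H$ is a convex function of $1/y$,

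$$H(q)\ge H(p)+(\mu p^2-1)\Big(\frac1p-\frac1q\Big).$$

The weight $\mu p^2-1$ is nonincreasing in $s$, with values in $[0,\mu]$. By (13) and $\varepsilon\le y_*/2$,

$$\int_0^s\Big(\frac1p-\frac1q\Big)\ge\log\Big(1-\frac{\varepsilon}{\lambda-s}\Big)\ge-2\varepsilon\sqrt\mu\qquad\text{for }s\in J_1.$$

The second mean value theorem for integrals now gives $\int_{J_1}H(q)\ge\int_c^\lambda H-2\mu^{3/2}\varepsilon$.

If $J_2$ is nonempty, then $c\le y_*$. On $J_2$ put $p(s)=r+S-s\le y_*$. Since $H$ is convex,

$$H(q)\ge H(p)+(p^{-2}-\mu)(p-q).$$

The weight $p^{-2}-\mu$ is nondecreasing in $s$, with values in $[0,r^{-2}]$. By (14), $\int_s^S(p-q)\ge-\varepsilon r^2$. The second mean value theorem gives $\int_{J_2}H(q)\ge\int_r^cH-\varepsilon$. Since $H\ge0$ on the rest of $(0,S]$, (16) follows.

Now write $\int1/q=\int H(q)-\mu\int q+\nu S$, and use (16), (12) and $S\ge B$. With $\varepsilon'=(1+\mu/2+2\mu^{3/2})\varepsilon\le20(1+B)^3\varepsilon$, we get

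$$\int_0^S\frac1q\ge\log\frac\lambda r+\frac\mu2(b+\lambda)^2-\nu(\lambda-r)-\frac\mu2+\nu B-\varepsilon'.$$

Therefore

$$\log(b\lambda)-\int_0^S\frac1q\le(\log b-\nu b)+(\log r-\nu r)+\Big(\nu(b+\lambda)-\frac\mu2(b+\lambda)^2\Big)+\frac\mu2-\nu B+\varepsilon'.$$

Each of the first two brackets is at most $-\log\nu-1$, and the third is at most $\nu^2/(2\mu)$. The conclusion follows from (15). □

**Theorem 3** *Let Assumption 1 hold, let $\|u_0-\hat u\|\le R$, and let $\{u_n\}$ be generated by Algorithm 2. For $N>M$,*

$$F(u_N)-F^*\le\frac{R^2}\alpha\max\Big\{\frac2{\eta(N-M)^2},\ Q\Big\},$$

*where $Q$ can be chosen as follows.*

(i) *In all cases, $Q=\dfrac1{2M}\,e^{-2(1-6\eta)B^2}$.*

(ii) *There is an absolute constant $C_0$ such that, if $N-M\le\eta M$ and $\zeta:=C_0(1+B)^3\eta^{1/6}\le1$, one can take $Q=\dfrac{\phi(B)\,e^{\zeta}}{M-1}$.*

*Proof* Let $m\le\infty$ be the first index at which the test in STEP 2 fails. The vectors $u_n$ and $e_n$ with $n\le m$ are those of the run with infinite budget, so Lemma 4 applies to them. If $m\ge N$, then (9), (11) and $\theta_N^2-1\ge\eta^2(N-M)^2$ give
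$$\delta_N\le W_{N-1}\le\frac2{\eta(N-M)^2}.$$

Suppose now that $m<N$. Then $m>M$, and all steps from $u_m$ on are plain FB steps, which do not increase $F$. Hence $\delta_N\le\delta_m\le W_m$, and it suffices to prove $W_m\le Q$. We may assume $W_m>0$.

Set $S_n=\sum_{j=M+1}^n\|e_j\|$ and $S=S_m>B$. On each nonempty interval $(S_{n-1},S_n]$ with $M<n\le m$, define $q=\theta_nW_{n-1}/\|e_n\|$. By (9) and (10), for all $M<n\le m$,

$$\int_{S_{n-1}}^{S_n}\frac1q\le\frac{W_{n-1}-W_n}{W_{n-1}}\le\log\frac{W_{n-1}}{W_n},\qquad\int_{S_{n-1}}^{S_n}q\le\frac{\mathcal E_{n-1}-\mathcal E_n}{1-6\eta}.\tag{17}$$

(i) The Cauchy–Schwarz inequality and (17) give
$$B^2\le\int_0^Sq\int_0^S\frac1q\le\frac{\log(W_M/W_m)}{2(1-6\eta)}.$$
Since $W_M\le1/(2M)$, the claim follows.

(ii) All constants implied by $O(\cdot)$ below are absolute. The hypothesis gives $1/M\le\eta$, so (11) yields $\theta_{n+1}^2W_n\le3\eta$. In particular, $\theta_n\|e_n\|\le\sqrt{6\eta}$. Moreover, $\|u_n+\theta_ne_n\|^2\le2\mathcal E_n\le1$. Therefore, for $M\le n\le m$,

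$$\|u_n\|\le2,\qquad2\mathcal E_n=\|u_n\|^2+O(\sqrt\eta),\qquad\|e_n\|\le\sqrt{2W_M}\le\sqrt\eta.$$

Together with (17), this gives

$$2\int_{S_n}^Sq\le\|u_n\|^2-\|u_m\|^2+O(\sqrt\eta).\tag{18}$$

By (9) and the Cauchy–Schwarz inequality,

$$\sum_{n=M+1}^m\big(\|\Delta_n\|-\|e_n\|\big)=\sum_{n=M+1}^m(1-\hat\gamma_n)\|\Delta_n\|\le\sqrt{2(N-M)W_M}\le\sqrt\eta.$$

Consequently,

$$\|u_{n'}-u_n\|\le S_{n'}-S_n+\sqrt\eta\qquad\text{for }M\le n\le n'\le m.\tag{19}$$

Let $\xi$ be given by Lemma 3. It is nonzero because $\delta_M\ge W_m>0$. We verify the hypotheses of Lemma 5 for

$$b=(M-1)\|\xi\|,\qquad\lambda=\frac{\delta_M}{\|\xi\|},\qquad r=\|u_m\|+\eta^{1/6},\qquad\varepsilon=C_1\eta^{1/6},$$

where $C_1$ is a large enough absolute constant.

The subgradient inequality gives $\lambda\le\|u_M\|\le1$, and (19) gives $\|u_M\|\le r+S$. Lemma 3 gives $b^2+2b\lambda+\|u_M\|^2\le1$. Combined with (18) for $n=M$, this proves (12).

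Let $s\in(S_{n-1},S_n]$. By (17), the subgradient inequality at $u_M$ and (19),

$$\lambda\exp\Big(-\int_0^s\frac1q\Big)\ge\frac{\lambda W_n}{\delta_M}\ge\frac{\delta_n}{\|\xi\|}\ge\lambda-\|u_n-u_M\|\ge\lambda-s-2\sqrt\eta,$$

which proves (13).

For the same $s$, (19) gives $\|u_{n-1}\|\le\|u_m\|+S-s+2\sqrt\eta$. Since $\|u_{n-1}\|\le2$, it follows from (18) that

$$2\int_s^Sq\le(\|u_m\|+S-s)^2-\|u_m\|^2+O(\sqrt\eta)\le(r+S-s)^2-r^2+O(\sqrt\eta).$$

As $\sqrt\eta\le\eta^{1/6}r^2$, this proves (14).

Take $C_0=20C_1$. Then $\zeta\le1$ implies the required bound on $\varepsilon$. By (17) and Lemma 5,

$$(M-1)W_m\le b\lambda\exp\Big(-\int_0^S\frac1q\Big)\le\phi(B)\,e^{\zeta}.\qquad\square$$

### 4.2 The minimax error

Fix $L,R>0$ and $0<\alpha\le1/L$, and define

$$\mathcal R_N(B)=\frac\alpha{R^2}\ \sup\ \inf\ \big(F(u_N)-F^*\big).\tag{20}$$

The supremum is over all problems satisfying Assumption 1, in all dimensions, and all $u_0$ within distance $R$ of a solution. The infimum is over all runs of (2) with $u_{-1}=u_0$, $\gamma_n\ge0$ and $\Gamma_N\le BR$. Thus the inertial parameters may depend on the whole problem.

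**Theorem 4** *For all $N\ge1$ and $B\ge0$, we have $\mathcal R_N(B)\ge\phi(B)/(N+\frac1{\alpha L})$. Moreover:*

(i) *if $0<c<1/\sqrt2$, then*
$$\lim_{N\to\infty}\ \sup_{0\le B\le c\sqrt{\log N}}\Big|\frac{N\,\mathcal R_N(B)}{\phi(B)}-1\Big|=0;$$

(ii) *if $c>1/\sqrt2$, then $\mathcal R_N(c\sqrt{\log N})=\Theta(1/N^2)$.*

*In both cases the upper bound is attained by Algorithm 2, with $M$ and $\eta$ depending only on $N$ and $c$.*

*Proof* The first inequality is Theorem 1 with $d\to\infty$.

(i) Put $\sigma=1-2c^2>0$, $\eta=N^{-\sigma/4}$ and $M=N-\lfloor\eta N/2\rfloor$. For large $N$, the hypotheses of Theorem 3(ii) hold for all $B\le c\sqrt{\log N}$. We have $\zeta\to0$ uniformly in $B$ and $M/N\to1$, so $Q=(1+o(1))\phi(B)/N$. The other term in the maximum is $O(N^{-2+3\sigma/4})$. It is negligible because, by (6), $\phi(B)/N$ is at least a constant multiple of $N^{-2+\sigma}/\log N$.

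(ii) Take $M=\lceil N/2\rceil$ and a fixed $\eta\le1/12$ with $2(1-6\eta)c^2\ge1$. Theorem 3(i) gives the bound $O(1/N^2)$. For the reverse inequality, [12, Theorem 2.1.7] provides a convex quadratic on $\mathbb R^{2N+1}$ on which every method whose steps lie in the span of the past gradients has error at least $3LR^2/(32(N+1)^2)$ after $N$ steps. It applies to the sequence $\bar u_0,\dots,\bar u_{N-1},u_N$. □

Finally, we return to the nested scheme. The safeguard (5) is flexible enough to approach the optimum.

**Corollary 1** *Let Assumption 1 hold, with $g$ finite-valued and $\alpha<1/L$, and let $\{u_n\}$ be generated by Algorithm 2. Let $\{\tilde u_n\}$ be generated by Algorithm 1 from the same $u_0$, with fixed $\beta$ and $v_0^0$, and with the rule (5) for $C\rho_n=\|\bar u_n-u_n\|$. Then its inertial steps have total length at most $BR$, and for every $N$,*
$$F(\tilde u_N)\to F(u_N)\qquad\text{as }k_{\max}\to\infty.$$

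*Consequently, for $\alpha<1/L$, the estimates of Theorem 4 remain valid if the supremum in (20) is restricted to finite-valued $g$ and the infimum is taken over the runs of Algorithm 1 with $\Gamma_N\le BR$ and arbitrary $k_{\max}$.*

*Proof* The bound on the total length follows from (5). We prove by induction on $n$ that $\tilde u_n\to u_n$ and that $v_n^0$ stays bounded as $k_{\max}\to\infty$. Suppose that this holds up to index $n$.

The $n$-th inertial step of Algorithm 1 is the projection of $\gamma_n^F(\tilde u_n-\tilde u_{n-1})$ onto the ball of radius $\|\bar u_n-u_n\|$ centered at the origin. Since $\hat\gamma_n\le n/(n+12)\le\gamma_n^F$, this step converges to $\bar u_n-u_n$. Hence the extrapolated point $y$ of Algorithm 1 converges to $\bar u_n$, and $p=\mathcal T(y)$ converges to $u_{n+1}$.

There is $v^*\in\partial g(Ap)$ with $p=y-\alpha\nabla f(y)-\alpha A^Tv^*$. It stays bounded because $g$ is finite-valued. The inner iterates satisfy $u_n^{k+1}-p=\alpha A^T(v^*-v_n^{k+1})$, and $Ap\in\partial g^*(v^*)$. So the left-hand side of Lemma 1(iii), with $z=v^*$, is at least $\|u_n^{k+1}-p\|^2/\alpha$. Summing over $k$ and using the convexity of the squared norm, we obtain

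$$\frac{2\beta k_{\max}}{\alpha^2}\|\tilde u_{n+1}-p\|^2+\|v_{n+1}^0-v^*\|_A^2\le\|v_n^0-v^*\|_A^2.$$

Since $\|\cdot\|_A$ is a norm, this completes the induction. The continuity of $F$ gives $F(\tilde u_N)\to F(u_N)$. The last statement follows because the lower bounds in Theorem 4 use $g=0$, and hence hold for every $k_{\max}$. □

## 5 Conclusions

No choice of inertial parameters with a bounded budget can improve the worst-case order $1/N$ proved in [4], whatever the number of inner iterations. With exact proximal steps, or with a finite-valued $g$ and a sufficiently long inner loop, the best leading constant for a budget $BR$ is exactly $\phi(B)$. It equals $1/4$ for $B=0$, and is about $5.9\cdot10^{-3}$ for $B=1$ and $4.7\cdot10^{-6}$ for $B=2$. A modest budget can therefore give a large gain, if it is proportional to the distance from the solution and is spent late.

These are worst-case results. Theorem 1 lets the function depend on $N$ and Theorem 2 uses infinite dimension, so we make no claim about the asymptotic rate on one fixed problem in $\mathbb R^d$. Corollary 1 does not quantify the number of inner iterations, and its sequence $\{\rho_n\}$ depends on the problem. Natural next steps are to find the optimal constant for a prescribed $k_{\max}$, and the analogue of $\phi$ for least squares problems.

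## References

1. Aleotti, S., Bonettini, S., Donatelli, M., Prato, M., Rebegoldi, S.: A nested primal–dual iterated Tikhonov method for regularized convex optimization. Comput. Optim. Appl. **91**, 357–395 (2025)
2. Aleotti, S., Donatelli, M., Krause, R., Scarlato, G.: A preconditioned version of a nested primal-dual algorithm for image deblurring. J. Sci. Comput. **103**, 85 (2025)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
4. Bonettini, S., Prato, M., Rebegoldi, S.: A nested primal–dual FISTA-like scheme for composite convex optimization problems. Comput. Optim. Appl. **84**, 85–123 (2023)
5. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm". J. Optim. Theory Appl. **166**, 968–982 (2015)
6. Chen, J., Loris, I.: On starting and stopping criteria for nested primal-dual iterations. Numer. Algorithms **82**, 605–621 (2019)
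7. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. **145**, 451–482 (2014)
8. Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. J. Mach. Learn. Res. **22**, 1–63 (2021)
9. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
10. Lorenz, D., Pock, T.: An inertial forward-backward algorithm for monotone inclusions. J. Math. Imaging Vis. **51**, 311–325 (2015)
11. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
13. Ryu, E.K.: Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651 (2026)
14. Teboulle, M., Vaisbourd, Y.: An elementary approach to tight worst case complexity analysis of gradient based methods. Math. Program. **201**, 63–96 (2023)
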